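# Barrier Conditions with a Polynomial Rate for Finite-Time Reach-Avoid Guarantees: A Converse Theorem and Degree Bounds on Unbounded Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xue, Ong, Wagner and Wang bound finite-time reach-avoid probabilities from below through the inequality $\mathcal Lv\ge\alpha v+\beta$, for stochastic differential equations of linear growth. We replace the constant rate $\alpha$ by the polynomial $\lambda(1+\|x\|^2)^{\nu+m}$, where $\nu$ measures the growth of the coefficients and $\nu=0$ means linear growth. The resulting condition is sound for all locally Lipschitz coefficients of polynomial growth, even if solutions explode. For $m\ge1$, every value below the probability of safely reaching the interior of the target in time is certified by a polynomial once $\lambda$ is small. No ellipticity, boundedness of the sets or boundary regularity is required. For fixed system, accuracy and small $\lambda$, the paths that succeed with margin $\delta$ inside a fixed ball are certified at degree $\exp(O(\delta^{-1}\log\delta^{-1}))$ if $m=1$, and $O((\delta^{-1}\log\delta^{-1})^{m/(m-1)})$ if $m\ge2$. For $\nu=0$, a planar affine system shows that these bounds are optimal apart from the logarithms, and that with a constant rate polynomials may certify nothing. For polynomial data, the sum-of-squares relaxation converges without a compactness assumption.

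**Keywords:** Stochastic systems, reach-avoid probabilities, barrier conditions, converse theorems, degree bounds

## 1. Introduction

A vehicle or robot is often required to reach a goal by a deadline without entering an unsafe region. In the presence of noise, one asks for a guaranteed lower bound on the probability of success. A barrier function proves such a bound through a few inequalities. When the data and the barrier function are polynomial, the search for it can be relaxed to a semidefinite program (SDP).

Xue et al. (2025, Theorem 2) gave a barrier condition that admits polynomials on unbounded safe sets. It is only sufficient, and it assumes linear growth, so the only polynomial systems it covers are affine. We show that it loses accuracy for two separate reasons. First, it discounts each successful path according to its arrival time. Second, under multiplicative noise, rare large excursions constrain polynomials so strongly that raising the degree may not help.

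In this work we allow the rate in the differential inequality to grow with the state. Our contributions are as follows.

1. The new condition is sound for locally Lipschitz coefficients of polynomial growth (Theorem 1). It contains Theorem 2 of Xue et al. (2025) after a change of variables.
2. With a small rate of suitable degree, polynomials certify any value below the probability of safely reaching the interior of the target in time. Under linear growth, a quadratic rate suffices. For fixed accuracy, we bound the degree in terms of the margin with which the task is completed (Theorem 2).
3. Under linear growth, these degree bounds are optimal in the worst case apart from a logarithm, and the converse fails for constant rates (Theorem 3).
4. For polynomial systems and sets, the sum-of-squares (SOS) relaxation attains the same limit, provided the strict version of the target inequality describes the interior of the target (Theorem 4).

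**Related Work.** We restrict attention to continuous time.

*Converse theorems.* The condition of Xue et al. (2025) refines that of Xue (2023). Xue (2026a) proved that a time-independent form of it is complete for infinite-horizon reach-avoid verification. Xue (2026b) obtained a complete SOS hierarchy for finite-horizon safety. Both converses assume a bounded domain, a smooth boundary and uniform ellipticity. Henrion et al. (2021) treat exit problems on bounded domains by moment relaxations.

*Unbounded sets.* Moment determinacy enters the convergence analysis of SDP bounds for diffusions in Lasserre et al. (2006). For deterministic systems, Wu et al. (2024) handle unbounded domains by homogenization.

*Tools.* Polynomial multipliers in deterministic barrier inequalities appear in Zeng et al. (2016). Here the multiplier acts as a Feynman–Kac killing rate. Our smoothing step combines sup-convolution (Lasry and Lions, 1986) with the shaking of coefficients of Krylov (2000). Our lower bound quantifies Krein's logarithmic integral argument (Akhiezer, 1965). The scales $\log d$ and $d^{1-1/m}$ are classical in weighted polynomial approximation (Lubinsky, 2007). The SOS step rests on a theorem of Lasserre (2013).

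## 2. Preliminaries

We write $\mathbb N=\{0,1,\dots\}$, $\langle x\rangle=(1+\|x\|^2)^{1/2}$ and $z=(t,x)$. The closed ball of radius $R$ about the origin is $B_R$. For $A\subseteq\mathbb R^n$, let $A^{-\delta}=\{x:\operatorname{dist}(x,\mathbb R^n\setminus A)\ge\delta\}$.

### 2.1 Problem Statement

Consider the system
$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x_0\in\mathbb R^n, \tag{1}$$
with generator $\mathcal Lv=\partial_tv+b\cdot\nabla_xv+\frac12\operatorname{tr}(\sigma^\top\nabla_x^2v\,\sigma)$. The following assumption is in force throughout.

**Assumption 1.** The coefficients are locally Lipschitz, and for some $\nu\in\mathbb N$ and $C>0$,
$$\|b(x)\|\le C\langle x\rangle^{1+2\nu},\qquad \|\sigma(x)\|_F\le C\langle x\rangle^{1+\nu}.$$

The case $\nu=0$ is the setting of Xue et al. (2025). Every polynomial system satisfies the assumption for some $\nu$. There is a unique strong solution up to an explosion time $\zeta$. We write $X^x$ for the solution started at $x$.

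Fix $T>0$, an open safe set $\mathcal X$ and a closed target $\mathcal X_r\subset\mathcal X$. Put $D=\mathcal X\setminus\mathcal X_r$ and assume $x_0\in D$. Let $\tau_r,\tau_o,\tau_u$ be the entrance times into $\mathcal X_r$, $\operatorname{int}\mathcal X_r$ and $\mathbb R^n\setminus\mathcal X$, set to $\infty$ if there is no entrance before $\zeta$.

**Problem 1.** Find lower bounds on the reach-avoid probability $P=\mathbb P(\tau_r\le T,\ \tau_r<\tau_u)$.

The probability of success with margin $\delta$ inside $B_R$ is
$$P_{\delta,R}=\mathbb P\big(\exists t\in[0,T-\delta]:\ t<\zeta,\ X_t\in\mathcal X_r^{-\delta},\ X_{[0,t]}\subseteq\mathcal X^{-\delta}\cap B_R\big).$$
By path continuity, as $\delta\downarrow0$ and $R\uparrow\infty$ it increases to
$$P^\circ=\mathbb P(\tau_o<T\wedge\tau_u)\le P.$$
The difference $P-P^\circ$ comes from paths that only touch the target or arrive exactly at the deadline.

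**Proposition 1.**

(a) If $\mathcal X_r=\{g\le0\}$ with $g\in C^2$ and $\sigma^\top\nabla g\ne0$ on $\partial\mathcal X_r$, then $P^\circ=P$.

(b) If $g$ is continuous, then $P^\circ=P$ for all but countably many of the targets $\{g\le c\}$ contained in $\mathcal X\setminus\{x_0\}$.

All proofs are in the Appendix.

### 2.2 Barrier-Like Conditions

We recall the existing result, with its two cases merged into one formula.

**Proposition 2** (Xue et al., 2025, Theorem 2). Let $\nu=0$, $\alpha\ge0$ and $\alpha+\beta>0$. Suppose $v\in C^{1,2}([0,T]\times\mathbb R^n)$ satisfies, for all $t\in[0,T]$,
$$\begin{cases}\mathcal Lv\ge\alpha v+\beta&\text{on }D,\\ \partial_tv+\alpha\ge\alpha v&\text{on }\partial\mathcal X_r,\\ \partial_tv\ge\alpha v+\beta&\text{on }\partial\mathcal X,\\ v\le1&\text{on }\overline D.\end{cases} \tag{2}$$
Then, with $\varphi(s)=\int_0^se^{\alpha r}dr$,
$$P\ge\ell:=1-\frac{e^{\alpha T}(1-v(0,x_0))}{(\alpha+\beta)\varphi(T)}.$$

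## 3. Barrier-Like Conditions with a Polynomial Rate

This section identifies what limits Proposition 2, and then presents the new condition and its properties.

### 3.1 Analysis of the Condition in Subsection 2.2

For a function $\Lambda\ge0$ on $\mathbb R^n$, consider the subsolution inequalities
$$\begin{cases}\mathcal Lv\ge\Lambda(x)\,v&\text{on }[0,T]\times D,\\ v\le1&\text{on }[0,T]\times\overline D,\\ v\le0&\text{on }[0,T]\times\partial\mathcal X,\\ v\le0&\text{on }\{T\}\times D.\end{cases} \tag{3}$$

**Proposition 3.** In the setting of Proposition 2, the function
$$\tilde v=\frac1{\varphi(T)}\Big(\varphi(T-t)-e^{\alpha(T-t)}\frac{1-v}{\alpha+\beta}\Big)$$
satisfies (3) with $\Lambda=0$, and $\tilde v(0,x_0)=\ell$. Moreover,
$$\ell\le\mathbb E\big[\min\{1-\tau_r/T,\ e^{-\alpha\tau_r}\};\ \tau_r\le T,\ \tau_r<\tau_u\big]. \tag{4}$$

Condition (2) therefore has two limitations.

(A) If $P>0$, then (4) leaves a positive gap that no choice of $v$, $\alpha$ or $\beta$ can close.

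(B) If $v$ is polynomial in $x$, so is $\tilde v$. Theorem 3 below shows that such solutions of (3) with constant $\Lambda$ can all be useless even when $P^\circ$ is close to one.

### 3.2 Soundness and Completeness

From now on, we use (3) with
$$\Lambda(x)=\lambda(1+\|x\|^2)^{\nu+m},\qquad m\in\mathbb N,\quad\lambda>0. \tag{5}$$
When $\nu=0$ we also allow $\lambda=0$. For fixed $\lambda$, the condition is convex in $v$.

**Theorem 1.** If $v\in C^{1,2}([0,T]\times\mathbb R^n)$ satisfies (3), then $v(0,x_0)\le P^\circ\le P$.

Our main result is a quantitative converse. Put $N_\delta=\delta^{-1}\log(1/\delta)$.

**Theorem 2.** Let $m\ge1$, $R\ge1$, $\varepsilon\in(0,1)$ and
$$0<\lambda\le\frac{\varepsilon}{2T\,(1+(R+1)^2)^{\nu+m}}.$$
There is a constant $C$, independent of $\mathcal X$, $\mathcal X_r$ and $\delta$, with the following property. For every $\delta\in(0,\frac12]$, some polynomial $v(t,x)$ satisfies (3) and
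$$v(0,x_0)\ge P_{\delta,R}-\varepsilon,\qquad \deg v\le\begin{cases}\exp(CN_\delta),&m=1,\\ C\,N_\delta^{\,m/(m-1)},&m\ge2.\end{cases}$$

Letting $\varepsilon,\delta\downarrow0$ and $R\uparrow\infty$ gives a necessary and sufficient condition.

**Corollary 1.** Let $m\ge1$ and $p\in[0,1)$. Then $P^\circ>p$ if and only if, for some $\lambda>0$, condition (3) has a polynomial solution with $v(0,x_0)>p$. In that case every sufficiently small $\lambda>0$ works.

### 3.3 Lower Bounds on the Degree

Consider the affine system
$$dx_1=\tfrac12x_1\,dt+dW_1+x_1\,dW_2,\qquad dx_2=dt, \tag{6}$$
with $x_0=0$, $T=3$, $\mathcal X=\mathbb R^2$ and $\nu=0$.

**Theorem 3.** For every $\varepsilon\in(0,1)$ there are $R\ge1$ and, for each small $\delta>0$, a target consisting of finitely many rectangles for which $P_{\delta,R}\ge1-\varepsilon$ and the following holds. Let $v\in C^{1,2}$ satisfy (3) and be a polynomial in $x$ of degree at most $d$ for each $t$.

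(a) If $m=0$ and $\delta\le\delta_0(\varepsilon)$, then $v(0,x_0)\le0$, whatever $d$ and $\lambda\ge0$ are.

(b) If $m\ge1$, $\delta\le\delta_0(\varepsilon,m,\lambda)$ and $v(0,x_0)>0$, then
$$d\ge\begin{cases}\exp(c/\delta),&m=1,\\ c\,\delta^{-m/(m-1)},&m\ge2,\end{cases}$$
where $c=c(\varepsilon,m,\lambda)>0$.

By (a) and Proposition 3, no polynomial solution of (2) gives a positive bound for this system. With a small quadratic rate, Theorem 2 certifies $1-2\varepsilon$. A quartic rate does so at degree $\delta^{-2+o(1)}$.

### 3.4 Sum-of-Squares Formulation

Suppose $b,\sigma,g,h_1,\dots,h_J$ are polynomial, and
$$\mathcal X=\{h_1>0,\dots,h_J>0\},\qquad\mathcal X_r=\{g\le0\},\qquad\operatorname{int}\mathcal X_r=\{g<0\}.$$
Let $Q\subseteq\mathbb R[t,x]$ be the quadratic module generated by $t(T-t),g,h_1,\dots,h_J$. It consists of the combinations of these polynomials and $1$ with SOS coefficients. With $h_0=T-t$, consider
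$$\mathcal Lv-\Lambda v\in Q,\qquad1-v\in Q,\qquad-v\in Q+h_i\mathbb R[t,x]\quad(0\le i\le J). \tag{7}$$
Once all degrees are bounded, maximizing $v(0,x_0)$ under (7) is an SDP. Let $p(\lambda)$ be the supremum of the optimal values over all degrees.

**Theorem 4.** Under these assumptions, if $m\ge1$, then $p(\lambda)\le P^\circ$ and $\lim_{\lambda\downarrow0}p(\lambda)=P^\circ$.

**Remark 1.** Another way to handle an unbounded safe set is to intersect it with a large ball, which corresponds to an infinite rate outside the ball. This introduces an auxiliary bounded set and a further boundary constraint, whereas (3) is posed on the original sets. We do not claim that (5) needs a lower degree than truncation.

## 4. Examples

The examples are analytic and use no numerical optimization.

**Example 1.** Example 3 of Xue et al. (2025) takes
$$dX_t=-X_t\,dt+\tfrac{\sqrt2}2X_t\,dW_t,$$
with $x_0=-0.8$, $T=100$, $\mathcal X=\{x<1\}$ and $\mathcal X_r=\{100x^2\le1\}$. The process stays negative, and $\log|X_{100}|$ is Gaussian with mean $\log0.8-125$ and variance $50$. Hence $P>1-10^{-60}$.

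For $\vartheta=(\sqrt{26.6}-5)/2$, the process $e^{-t/10}|10X_t|^{-\vartheta}$ is a bounded martingale up to $\tau_r$. With the value $\alpha=0.1$ used in that paper, (4) gives
$$\ell\le\mathbb Ee^{-\tau_r/10}=8^{-\vartheta}<0.849$$
for every $\beta$ and every $v$. The larger entries of its Table 3, such as $0.9950$, are true lower bounds on $P$, but they cannot come from exactly feasible solutions of (2). By Proposition 1(a) and Theorem 4, the program (7) with $\Lambda=\lambda(1+x^2)$ certifies every value below $P$, for small $\lambda$ and large degree.

**Example 2.** Let $dX_t=(1+X_t^2)\,dt$, with $x_0=1$, $T=2$, $\mathcal X=(0,\infty)$ and $\mathcal X_r=[\frac14,\frac12]$. The solution increases and explodes, so $P=0$. Yet $v=\frac2\pi(\arctan x-t)$ satisfies (3) with $\Lambda=0$, and $v(0,1)=\frac12$. Thus the zero rate is unsound beyond linear growth. Assumption 1 holds with $\nu=1$, so the rate (5) restores soundness.

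## 5. Conclusion

For locally Lipschitz systems of polynomial growth, a polynomial rate turns a sufficient barrier condition into a characterization of $P^\circ$ by polynomials. Under linear growth, the degree of the rate determines the worst-case degree of the barrier function, apart from a logarithm of the margin. Removing that logarithm, tracking the dependence on accuracy and dimension, and bounding the degrees of the SOS multipliers remain open.

## References

Akhiezer, N.I. (1965). *The Classical Moment Problem*. Oliver & Boyd.

Henrion, D., Junca, M., and Velasco, M. (2021). Moment-SOS hierarchy and exit time of stochastic processes. arXiv:2101.06009.

Krylov, N.V. (2000). On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients. *Probab. Theory Related Fields*, 117, 1–16.

Lasry, J.-M. and Lions, P.-L. (1986). A remark on regularization in Hilbert spaces. *Israel J. Math.*, 55, 257–266.

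Lasserre, J.B. (2013). The K-moment problem for continuous linear functionals. *Trans. Amer. Math. Soc.*, 365. Numbering as in arXiv:1102.5763.

Lasserre, J.B., Prieto-Rumeau, T., and Zervos, M. (2006). Pricing a class of exotic options via moments and SDP relaxations. *Math. Finance*, 16, 469–494.

Lubinsky, D.S. (2007). A survey of weighted polynomial approximation with exponential weights. *Surv. Approx. Theory*, 3, 1–105.

Wu, H., Feng, S., Gan, T., Wang, J., Xia, B., and Zhan, N. (2024). On completeness of SDP-based barrier certificate synthesis over unbounded domains. arXiv:2312.15416.

Xue, B. (2023). A new framework for bounding reachability probabilities of continuous-time stochastic systems. arXiv:2312.15843.

Xue, B. (2026a). Sufficient and necessary smooth barrier-like conditions for continuous-time stochastic reach-avoid verification. arXiv:2609.23981.

Xue, B. (2026b). Sufficient and necessary smooth barrier-like conditions for continuous-time finite-horizon safety verification. arXiv:2611.04888.

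Xue, B., Ong, C.-H.L., Wagner, D., and Wang, P. (2025). Refined barrier conditions for finite-time safety and reach-avoid guarantees in stochastic systems. arXiv:2509.18518.

Zeng, X., Lin, W., Yang, Z., Chen, X., and Wang, L. (2016). Darboux-type barrier certificates for safety verification of nonlinear hybrid systems. In *Proc. EMSOFT*.

## Appendix

The constants $C,c>0$ may change from line to line. They never depend on $\mathcal X$, $\mathcal X_r$, $\delta$ or the degree of the barrier function.

### A.1 Proofs of Theorem 1 and Propositions 1 and 3

**Proof of Theorem 1.** Put $A_t=\int_0^t\Lambda(X_s)ds$. By Itô's formula, the drift and the quadratic variation rate of $\log\langle X_t\rangle$ are bounded in absolute value by $C\langle X_t\rangle^{2\nu}$. So this process has a finite limit at $\zeta$ almost surely on the event $\int_0^\zeta\langle X_s\rangle^{2\nu}ds<\infty$. It follows that this integral is almost surely infinite on $\{\zeta<\infty\}$. If $\nu=0$, there is no explosion. Otherwise $\lambda>0$, and $A_\zeta=\infty$ on $\{\zeta<\infty\}$.

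Let $\tau=\tau_o\wedge\tau_u\wedge T$, and let $\zeta_j$ be the exit time from $B_j$. Up to $\tau\wedge\zeta_j$, the process lies in $\overline{\mathcal X}\setminus\operatorname{int}\mathcal X_r=\overline D$. The first and last inequalities of (3) extend to $\overline D$ by continuity. Itô's formula gives
$$v(0,x_0)\le\mathbb EY_j,\qquad Y_j=e^{-A_{\tau\wedge\zeta_j}}\,v(\tau\wedge\zeta_j,X_{\tau\wedge\zeta_j})\le1.$$

If $\zeta\le\tau$, then $\limsup Y_j\le0$ because $A_\zeta=\infty$. If $\tau<\zeta$, then $Y_j$ eventually equals $e^{-A_\tau}v(\tau,X_\tau)$, which is nonpositive unless $\tau_o<T\wedge\tau_u$. Fatou's lemma applied to $1-Y_j$ gives $v(0,x_0)\le P^\circ$. ∎

**Proof of Proposition 3.** Put $y=(1-v)/(\alpha+\beta)$. By (2), we have $y\ge0$ on $\overline D$, $\mathcal Ly\le\alpha y-1$ on $D$, and $\partial_ty\le\alpha y-1$ on $\partial\mathcal X$. Hence $\mathcal L\tilde v\ge0$ on $D$ and $\partial_t\tilde v\ge0$ on $\partial\mathcal X$. On $\overline D$,
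$$\tilde v\le\varphi(T-t)/\varphi(T)\le\min\{1-t/T,\ e^{-\alpha t}\}.$$
In particular $\tilde v(T,\cdot)\le0$ on $\overline D$, and monotonicity in $t$ gives $\tilde v\le0$ on $[0,T]\times\partial\mathcal X$. This proves (3), and $\tilde v(0,x_0)=\ell$ by definition. Repeating the preceding proof with $\tau_r$ in place of $\tau_o$ gives (4). ∎

**Proof of Proposition 1.** (a) Let $x_j\to x\in\partial\mathcal X_r$ and $h_j\downarrow0$. By Itô's formula, localized near $x$, the variables $h_j^{-1/2}(g(X^{x_j}_{h_j})-g(x_j))$ converge in law to a centered nondegenerate Gaussian. So each sign has limiting probability $\frac12$.

Taking $x_j=x$, Blumenthal's zero-one law shows that $X^x$ enters $\{g<0\}$ immediately. By the strong Markov property, $\tau_o=\tau_r$ almost surely.

It remains to show that $F=\{\tau_r=T\}$ is null. This event is determined by the path on $[0,T)$. For $t_j\uparrow T$, Lévy's zero-one law gives $\mathbb P(F\mid\mathcal F_{t_j})\to1$ almost surely on $F$. But on $F$ we have $g(X_{t_j})>0$ and $X_{t_j}\to X_T\in\partial\mathcal X_r$. Since $F$ requires a negative increment of $g$ over $[t_j,T]$, the upper limit is at most $\frac12$. Thus $\mathbb P(F)=0$.

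(b) For levels $c'<c$ we have $P(c')\le P^\circ(c)\le P(c)$. Equality therefore holds at every continuity point of the monotone function $P(\cdot)$. ∎

### A.2 Proof of Theorem 2

We construct a smooth approximate solution with controlled frequencies and approximate it by a polynomial. A polynomial supersolution then absorbs the error. Fourier transforms are normalized by $f(z)=\int\hat f(\omega)e^{i\omega\cdot z}d\omega$.

**Lemma 1.** For $R\ge1$ and $\eta\in(0,1)$ there is $C$ with the following property. For each $\delta\in(0,\frac12]$ there are $f\in C_c^\infty(\mathbb R^{1+n})$ and $S\in[1,CN_\delta]$ such that:

1. $0\le f\le1$, and $f(t,x)=0$ unless $t<T$ and $x\in\mathcal X\cap B_{R+1}$;
2. $\mathcal Lf\ge-\eta$ on $[0,T]\times(\mathbb R^n\setminus\operatorname{int}\mathcal X_r)$;
3. $f(0,x_0)\ge P_{\delta,R}-\eta$;
4. $|\hat f|\le C$ and $\int_{\|\omega\|>S}\|\omega\|^2|\hat f(\omega)|\,d\omega\le\eta$.

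**Proof.** Compose $b$ and $\sigma$ with the projection onto $B_{R+1}$. This makes them bounded and globally Lipschitz. It changes neither $P_{\delta,R}$ nor $\mathcal Lf$ for $f$ as in item 1.

*Step 1: the value function.* Put $A=\mathcal X_r^{-\delta}$ and $G=\mathcal X^{-\delta}\cap B_R$. For $t\in\mathbb R$ define
$$u(t,y)=\mathbb P\big(\exists s\in[0,T-\tfrac\delta2-t]:\ X^y_s\in A,\ X^y_{[0,s]}\subseteq G\big).$$
This function is Borel in $y$ and nonincreasing in $t$. It vanishes if $y\notin G$ or $t>T-\delta/2$, and $u(\delta/2,x_0)=P_{\delta,R}$.

If $\operatorname{dist}(y,A)\ge\delta/3$, a fourth-moment estimate shows that $X^y$ hits $A$ by time $h$ with probability $O(h^2)$. The Markov property then gives
$$u(t,y)\le\mathbb Eu(t+h,X_h^y)+O(h^2)\qquad(h\downarrow0). \tag{8}$$
For fixed $\delta$, the error is uniform in $t$ and in such $y$.

*Step 2: sup-convolution.* Drive $X^x$ and $X^y$ by the same noise, and put $\Delta_s=X_s^x-\xi-X_s^y$ for $\xi\in\mathbb R^n$. The Lipschitz bounds give a constant $L$ with $\frac d{ds}\mathbb E\|\Delta_s\|^2\le L(\mathbb E\|\Delta_s\|^2+\|\xi\|^2)$. Hence
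$$e^{-Lh}\,\mathbb E\|\Delta_h\|^2\le\|x-\xi-y\|^2+Lh\|\xi\|^2. \tag{9}$$
Set $\kappa(t)=9\delta^{-2}e^{L(T-t)}$ and
$$w(t,x)=\sup_y\big\{u(t,y)-\kappa(t)\|x-y\|^2\big\}.$$
Then $0\le u\le w\le1$, and the supremum may be restricted to $\|x-y\|\le\delta/3$. So $w$ vanishes if $\operatorname{dist}(x,G)>\delta/3$ or $t>T-\delta/2$. With $\kappa$ treated as a free variable, the supremum is monotone in $t$ and continuous in $(\kappa,x)$. Thus $w$ is Borel.

Let $x\notin\operatorname{int}\mathcal X_r$, $\|\xi\|\le\delta/3$ and $\|x-\xi-y\|\le\delta/3$. Then $\operatorname{dist}(y,A)\ge\delta/3$, and
$$w(t+h,X^x_h-\xi)\ge u(t+h,X_h^y)-\kappa(t)e^{-Lh}\|\Delta_h\|^2.$$
Take expectations, apply (8) and (9), and take the supremum over these $y$. This gives
$$\mathbb Ew(t+h,X_h^x-\xi)\ge w(t,x-\xi)-\kappa(t)L\|\xi\|^2h-O(h^2). \tag{10}$$

*Step 3: mollification.* Choose $r=c\delta\le\delta/3$ with $(1+L)\kappa(-1)r^2\le\eta$. Let $\chi$ be a smooth probability density supported in the ball of radius $r$ in $\mathbb R^{1+n}$, and put $f=(w1_{\{t\ge-1\}})*\chi$. Item 1 follows from the support of $w$.

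Averaging (10) over the shifts in time and space gives
$$\mathbb Ef(t+h,X_h^x)\ge f(t,x)-\eta h-O(h^2)$$
for $t\ge0$ and $x\notin\operatorname{int}\mathcal X_r$. Dividing by $h$ and letting $h\downarrow0$ proves item 2. Taking $y=x_0$ in the definition of $w$ gives $f(0,x_0)\ge u(\delta/2,x_0)-\kappa(-1)r^2$, which proves item 3.

For item 4, choose $\chi$ as the convolution of a smooth density supported in the ball of radius $r/2$ with $j$ uniform densities on the cube inscribed in the ball of radius $r/(2j)$. Then, for some $C_1\ge1$,
$$|\hat f(\omega)|\le C\min\Big\{1,\Big(\frac{C_1j}{\delta\|\omega\|}\Big)^j\Big\}.$$
For $j\ge n+4$ and $S=eC_1j/\delta$, the integral in item 4 is at most $Ce^{-j}S^{n+3}$. This is at most $\eta$ for $j=\lceil C_2\log(1/\delta)\rceil$ with $C_2$ large. ∎

The next lemma is where the growth of the rate is used. Put $H=\langle x\rangle^{2m}$.

**Lemma 2.** Let $m\ge1$ and $\lambda>0$. There is $M\ge1$ such that, for every $K\ge1$, the polynomial
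$$Z_K=\sum_{k=1}^K2^{-k}V_k,\qquad V_k=\Big(1+\frac H{(Mk)^2}\Big)^k,$$
satisfies $Z_K\ge\frac12$, $Z_K(x_0)\le e$ and $\mathcal LZ_K\le\frac12\Lambda Z_K$. If $b$ and $\sigma$ are polynomial, $M$ can be chosen so that $\frac12\Lambda Z_K-\mathcal LZ_K$ is SOS.

**Proof.** Let $\preceq$ denote the pointwise order or, in the polynomial case, the order defined by the SOS cone. For some $C_0$,
$$\mathcal LH\preceq C_0\langle x\rangle^{2\nu}H,\qquad\Gamma:=\|\sigma^\top\nabla H\|^2\preceq C_0\langle x\rangle^{2\nu}H^2.$$
Pointwise, this follows from Assumption 1. In the polynomial case, each left side has degree at most that of the right side. The claim then holds because $\langle x\rangle^{2l}$ lies in the interior of the cone of SOS polynomials of degree at most $2l$.

Put $U=(Mk)^2+H$. Then $M^2k\preceq U$ and $M^2k^2H\preceq U^2$. Therefore
$$\mathcal L(U^k)=kU^{k-1}\mathcal LH+\tfrac12k(k-1)U^{k-2}\Gamma\preceq\frac{2C_0}{M^2}\langle x\rangle^{2\nu}HU^k,$$
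where the term with $\Gamma$ is absent for $k=1$. If $M^2\ge4C_0/\lambda$, this gives $\mathcal LV_k\preceq\frac12\Lambda V_k$. If also $M^2\ge H(x_0)$, then $V_k(x_0)\le e$. Since $V_k\ge1$, summing over $k$ proves the lemma. ∎

For a $C^2$ function $\phi$, write $[\phi](z)=\max_{|\gamma|\le2}|\partial^\gamma\phi(z)|$.

**Lemma 3.** In the setting of Lemma 2, for each $S\ge1$ there are $K$ and complex polynomials $p_\omega$, $\|\omega\|\le S$, such that
$$[e^{i\omega\cdot z}-p_\omega]\le e^{-S}Z_K\quad\text{on }[0,T]\times\mathbb R^n.$$
The coefficients of $p_\omega$ are bounded Borel functions of $\omega$. The degrees of $p_\omega$ and $Z_K$ are at most $e^{CS}$ if $m=1$, and at most $CS^{m/(m-1)}$ if $m\ge2$, with $C$ independent of $S$.

**Proof.** On this set $\|z\|\le c_T\langle x\rangle$, where $c_T=1+T$.

*Case $m\ge2$.* Put $N=2mK=\deg Z_K$, and let $p_\omega$ be the Taylor polynomial of degree $N-1$. Then
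$$[e^{i\omega\cdot z}-p_\omega]\le N^2\frac{(c_TS\langle x\rangle)^N}{N!}.$$
The last term of $Z_K$ gives $\langle x\rangle^N\le2^K(MK)^{2K}Z_K\le(MN)^{N/m}Z_K$. So the error is at most
$$N^2\big(ec_TM^{1/m}SN^{1/m-1}\big)^NZ_K.$$
Take the least $K$ with $N^{1-1/m}\ge e^4c_TM^{1/m}S$. The factor in front of $Z_K$ is then at most $N^2e^{-3N}\le e^{-S}$.

*Case $m=1$.* Take $p_0=1$. For $\omega\ne0$, put $y=\omega\cdot z/\|\omega\|$, $a=1/(4Mc_T)$ and $\theta=\langle x\rangle/(4M)$, so that $a|y|\le\theta$. We use a generating function of Meixner–Pollaczek type,
$$\exp(iay\operatorname{artanh}s)=\sum_{l\ge0}q_l(y)s^l,\qquad|s|<1,\quad\deg q_l\le l.$$
At $s_0=\tanh(\|\omega\|/a)$ it equals $e^{i\omega\cdot z}$, and $1-s_0\ge e^{-2S/a}$. Let $p_\omega=\sum_{l<K}q_l(y)s_0^l$.

Suppose first that $\theta\le K$. In the unit disc, $|\operatorname{Im}\operatorname{artanh}s|<1$, and the circular means of $|\operatorname{artanh}s|^2$ are bounded. Cauchy's formula therefore gives $|q_l^{(j)}(y)|\le Ce^\theta$ for $j\le2$. If $k=\lfloor\theta\rfloor\ge1$, then $Z_K\ge2^{-k}V_k\ge8^k$. Together with $Z_K\ge\frac12$, this shows $e^\theta\le2eZ_K$. The error is thus at most
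$$\frac{Cs_0^K}{1-s_0}\,Z_K.$$

Suppose next that $\theta>K$. Use Cauchy's formula on the circle of radius $r=K/(4\theta)<\frac14$, where $|\operatorname{artanh}s|\le2r$. It gives $|q_l^{(j)}(y)|\le e^{K/2}r^{-K}$ for $l<K$ and $j\le2$. Also
$$Z_K\ge2^{-K}r^{-2K}\ge2^Kr^{-K}\ge8^K.$$
The error is thus at most $\big(K(\sqrt e/2)^K+S^28^{-K}\big)Z_K$.

Both bounds are at most $e^{-S}Z_K$ for $K=\lceil e^{CS}\rceil$ with $C$ large. ∎

**Proof of Theorem 2.** Since $m\ge1$, Assumption 1 gives $C_*\ge1$ such that
$$|(\mathcal L-\Lambda)\phi|\le\tfrac12C_*\Lambda\,[\phi]\quad\text{for all }\phi\in C^2.$$
Define $\eta$ by $\eta\,(1+T+3e(1+C_*))=\varepsilon/2$, and take $f$ and $S$ from Lemma 1. Since $|\hat f|\le C$, we may increase $S$ by a constant so that
$$e^{-S}\int_{\|\omega\|\le S}|\hat f|\,d\omega\le\eta.$$
We still have $S\le CN_\delta$.

With $p_\omega$ and $K$ from Lemma 3, put $q=\operatorname{Re}\int_{\|\omega\|\le S}\hat f(\omega)p_\omega\,d\omega$. On $[0,T]\times\mathbb R^n$,
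$$[f-q]\le\eta Z_K+\eta\le3\eta Z_K.$$
Set $\eta'=\eta+\varepsilon/(2T)$ and
$$v=q-3\eta C_*Z_K-\eta'(T-t).$$
This polynomial has the stated degree. It satisfies $v\le f$ on $[0,T]\times\mathbb R^n$, which gives the last three inequalities of (3).

The bound on $\lambda$ and item 1 of Lemma 1 give $\Lambda f\le\varepsilon/(2T)$. So on $[0,T]\times(\mathbb R^n\setminus\operatorname{int}\mathcal X_r)$ we have $(\mathcal L-\Lambda)f\ge-\eta'$. On this set, Lemma 2 yields
$$(\mathcal L-\Lambda)v\ge-\eta'-\tfrac32\eta C_*\Lambda Z_K+\tfrac32\eta C_*\Lambda Z_K+\eta'=0.$$
Finally,
$$v(0,x_0)\ge P_{\delta,R}-\eta-3e\eta(1+C_*)-\eta'T=P_{\delta,R}-\varepsilon.\qquad∎$$

### A.3 Proof of Theorem 3

For $d\ge3$, put $S_{1/2}(d)=1$, $S_1(d)=\log d$, and $S_\mu(d)=d^{1-1/\mu}$ for $\mu\ge2$.

**Lemma 4.** Let $\mu\in\{\frac12,1,2,3,\dots\}$ and $R\ge1$, and let $\rho(y)\ge\exp(-C_0\langle y\rangle^\mu)$ be measurable on $\mathbb R$. There is $C=C(\mu,R,C_0)$ such that every real polynomial $p$ of degree at most $d$, with $d\ge3$, satisfies
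$$\int_{-R}^R|p'|\,dy\le CS_\mu(d)\int_{\mathbb R}|p|\rho\,dy.$$

**Proof.** We may assume $\int|p|\rho=1$. Put $L=d^{1/\mu}$. For $|y|\le L$ we use
$$\log^+|p|\le|p|\rho+C_0\langle y\rangle^\mu.$$
We also have $\int_{-L}^L|p|\le e^{Cd}$. The classical inequalities of Nikolskii and Chebyshev give, for $|y|>L$,
$$|p(y)|\le\Big(\frac{2|y|}L\Big)^d\max_{[-L,L]}|p|\le\Big(\frac{2|y|}L\Big)^d\frac{(d+1)^2}L\int_{-L}^L|p|.$$
Consequently,
$$I:=\int_{\mathbb R}\frac{\log^+|p(y)|}{1+y^2}\,dy\le1+C_0\int_{-L}^L\langle y\rangle^{\mu-2}dy+\frac{Cd}L\le CS_\mu(d).$$

Let $\Pi_h(y)=h/(\pi(h^2+y^2))$. Apply Poisson's inequality to $\log^+|p|$ in the half-plane $\operatorname{Im}s<5R$, and then in the upper half-plane. For complex $|s|\le4R$, this gives
$$\log^+|p(s)|\le\int\Pi_{10R-\operatorname{Im}s}(\operatorname{Re}s-y)\log^+|p(y)|\,dy\le CI.$$

By Cauchy's estimates, a Taylor polynomial $q$ of $p$, of some order $N\le CS_\mu(d)$, satisfies $|p-q|\le1$ on $|s|\le2R$. Hence $|p'-q'|\le1$ on $[-R,R]$. Since $\rho$ is bounded below on $[-2R,2R]$, we also have $\int_{-2R}^{2R}|q|\le C$. Bernstein's inequality in $L^1$,
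$$\int_{-R}^R|q'|\le CN\int_{-2R}^{2R}|q|,$$
completes the proof. ∎

For system (6), Itô's formula and Lévy's characterization show that $\operatorname{arsinh}x_1(t)$ is a standard Brownian motion. Let $\rho_t$ be the density of the measure $\mathbb E[e^{-A_t};\,x_1(t)\in dy]$, where $A_t=\int_0^t\Lambda(X_s)ds$. For $t\in[1,2]$, the density of $x_1(t)$ is at most $1$, and so is $\rho_t$.

**Lemma 5.** Let $t\in[1,2]$. If $m\ge1$, then $\rho_t(y)\ge\exp(-C_0\langle y\rangle^m)$ with $C_0=C_0(m,\lambda)$. If $m=0$, then $e^{\lambda t}\rho_t(y)\ge\exp(-C_0\langle y\rangle^{1/2})$ with an absolute constant $C_0$.

**Proof.** By symmetry, take $u=\operatorname{arsinh}y\ge0$. For $m=0$, the claim follows from
$$e^{\lambda t}\rho_t(y)=(2\pi t)^{-1/2}\langle y\rangle^{-1}e^{-u^2/(2t)}.$$

For $m\ge1$, consider the path from $0$ to $u$ given by
$$\psi(s)=-\frac1m\log\Big(1-(1-e^{-mu})\frac st\Big),\qquad0\le s\le t.$$
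It satisfies $0\le\psi'\le e^{m\psi}$, and
$$\int_0^t\psi'^2\,ds\le e^{mu},\qquad\int_0^te^{2m\psi}\,ds=te^{mu}.$$
Let $Y$ be a Brownian bridge from $0$ to $0$ on $[0,t]$. The Cameron–Martin formula gives
$$\rho_t(y)=\frac1{\sqrt{2\pi t}\,\langle y\rangle}\,\mathbb E\exp\Big(-\int_0^t\Lambda\big(\sinh(\psi(s)+Y_s),s\big)ds-\int_0^t\psi'\,dY-\frac12\int_0^t\psi'^2ds\Big).$$
For $s\le2$ we have $\Lambda(\sinh r,s)\le\lambda5^me^{2m|r|}$. Also, $\mathbb Ee^{2m|Y_s|}$ is bounded and $\mathbb E\int\psi'dY=0$. By Jensen's inequality, the expectation is at least $\exp(-Ce^{mu})$. Finally, $e^u\le2\langle y\rangle$. ∎

**Proof of Theorem 3.** Choose $R>3$ with $\mathbb P(\sup_{t\le3}|x_1(t)|>R-3)\le\varepsilon/2$. Put $h=16R\delta/\varepsilon$, and take $\delta$ small enough that $h\le1$. Let $F$ be the union of the intervals $[lh+\delta,(l+1)h-\delta]$, $l\in\mathbb Z$, that lie in $[-R,R]$. The target is
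$$\mathcal X_r=F\times[1,2].$$

A path counts towards $P_{\delta,R}$ if $\sup_{t\le3}|x_1(t)|\le R-3$ and $x_1(3/2)$ is at distance at least $2\delta$ from $h\mathbb Z$. The excluded part of $[-R+3,R-3]$ has length at most $8R\delta/h=\varepsilon/2$. Hence $P_{\delta,R}\ge1-\varepsilon$.

Let $v$ be as in the theorem. By interpolation, its coefficients are $C^1$ in $t$. The function
$$p_t(y)=(\mathcal Lv-\Lambda v)(t,(y,t))$$
is a polynomial of degree at most $d'=d+2m+3$. Since $\sup_{t\le3}\|X_t\|$ has all moments, Dynkin's formula applies. As $X_3\in D$, it gives
$$v(0,x_0)=\mathbb E[e^{-A_3}v(3,X_3)]-\int_0^3\!\!\int p_t\rho_t\,dy\,dt\le-\int_0^3\!\!\int p_t\rho_t\,dy\,dt. \tag{11}$$

For $t\notin[1,2]$, condition (3) gives $p_t\ge0$ on $\mathbb R$. For $t\in[1,2]$, it gives $p_t\ge0$ outside $F$, and hence at the endpoints of each interval of $F$.

Fix $t\in[1,2]$. Put $(\mu,\rho)=(m,\rho_t)$ if $m\ge1$, and $(\mu,\rho)=(\frac12,e^{\lambda t}\rho_t)$ if $m=0$. In both cases $\rho\le1$. The intervals of $F$ have length at most $h$, so Lemmas 4 and 5 bound the negative part of $p_t$:
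$$\int p_t^-\rho\le\int_Fp_t^-\le h\int_{-R}^R|p_t'|\le ChS_\mu(d')\int|p_t|\rho.$$
If $ChS_\mu(d')\le\frac12$, then $\int p_t\rho_t\ge0$ for all $t\in[1,2]$, and (11) gives $v(0,x_0)\le0$.

Thus $v(0,x_0)>0$ forces $S_\mu(d')\ge c/\delta$. For $m=0$, the left side is $1$ and $c$ does not depend on $\lambda$, which proves (a). For $m\ge1$ and small $\delta$, solving for $d$ proves (b). ∎

### A.4 Proof of Theorem 4

Condition (7) implies (3), so $p(\lambda)\le P^\circ$ by Theorem 1.

For the converse we use Theorem 3.3 of Lasserre (2013). Let $\mathcal M\subseteq\mathbb R[z]$ be a finitely generated quadratic module, and let $\phi$ be a polynomial that is nonnegative wherever all generators are nonnegative. That theorem states that $\phi$ lies in the closure of $\mathcal M$ for the norm
$$\Big\|\sum_\gamma c_\gamma z^\gamma\Big\|=\sum_\gamma(2\lceil|\gamma|/2\rceil)!\,|c_\gamma|.$$

Fix $\lambda>0$ and take $M$ from the polynomial case of Lemma 2. Apply the cited theorem in the variables $sz$, where $s=\min\{1/T,1/(2M)\}$. Since $\langle sz\rangle^{2k}\pm(sz)^\gamma$ is SOS for $|\gamma|\le2k$, for each $\eta>0$ and all large $K$ we obtain
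$$\phi+\eta\sum_{k=0}^K\frac{\langle sz\rangle^{2k}}{(2k)!}\in\mathcal M. \tag{12}$$

Let $\preceq$ now denote the order defined by the cone $\mathrm{SOS}+t(T-t)\,\mathrm{SOS}$, which is closed under products. The identity $T^2-t^2=(T-t)^2+2t(T-t)$ gives $\langle sz\rangle^2\preceq2+s^2H$. Since $(2k)!\ge(k^2/2)^k$, for $k\ge1$ we have
$$\frac{\langle sz\rangle^{2k}}{(2k)!}\preceq2^{-k}\Big(\frac8{k^2}+\frac H{(Mk)^2}\Big)^k\preceq8\cdot2^{-k}V_k.$$
Also $1\preceq2Z_K$, so the sum in (12) is $\preceq10Z_K$. Hence, if $t(T-t)\in\mathcal M$, then for every $\eta>0$,
$$\phi+\eta Z_K\in\mathcal M\quad\text{for all large }K. \tag{13}$$

Now fix $p<P^\circ$. For every sufficiently small $\lambda>0$, the proof of Theorem 2 gives a polynomial $v$ with $v(0,x_0)>p$. For $t\in[0,T]$, it satisfies:

- $\mathcal Lv\ge\Lambda v$ wherever $g\ge0$;
- $v\le1$ everywhere;
- $v\le0$ wherever some $h_i$ vanishes, $0\le i\le J$.

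So (13) applies to $\mathcal Lv-\Lambda v$ and $1-v$ with $\mathcal M=Q$. It also applies to $-v$ with $\mathcal M=Q+h_i\mathbb R[z]$, the module obtained by adding the generators $\pm h_i$.

By Lemma 2, and because $\Lambda-\lambda$ is SOS, the polynomial $(\Lambda-\mathcal L)Z_K-\frac\lambda2Z_K$ is SOS. Therefore $v-\eta Z_K$ satisfies (7) for every $\eta>0$ and all large $K$. Its value at $(0,x_0)$ is at least $v(0,x_0)-e\eta$, which exceeds $p$ for small $\eta$. Thus $p(\lambda)>p$ for all sufficiently small $\lambda>0$. ∎
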